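# LIMIT CYCLES OF THE IPF ALGORITHM FOR NEARLY SOLVABLE MARGINAL PROBLEMS AND FOR BINARY CYCLE MODELS

Claude

*Autonomous unpublished manuscript*

We study the IPF algorithm on a finite table, with positive target marginals and a positive initial table. For every model and any number of marginals, we prove convergence to a limit cycle whenever the targets are within an explicit small distance of a solvable problem. In this range the length of the cycle is comparable to the distance from solvability, and the convergence is either geometric or of exact order $1/n$. For $r\ge3$ binary variables on a cycle, with compatible pair marginals fitted in their natural order, no smallness is needed: every unsolvable problem has an explicit limit cycle of period exactly $r$, which attracts all positive initial tables geometrically. The theorem of Asci and Piccioni is a one-parameter instance of the case $r=3$.

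*Keywords:* contingency tables, hierarchical models, inconsistent marginals, limit cycles

*AMS Subject Classification:* 62H17, 65C60

## 1. INTRODUCTION

The marginal problem asks for a joint probability table having $r$ prescribed marginals, which we call the targets. Iterative Proportional Fitting (IPF) visits the targets periodically, each time rescaling the current table so that one of them is matched. From a positive initial table the algorithm converges to a solution whenever there is one [8]. A solution may fail to exist even for *compatible* targets, that is, targets which agree on the variables they share.

For $r=2$ the unsolvable case is well understood: the even and the odd iterates converge separately, as shown by Gietl and Reffel [9] (see also [1], [7]). Cyclic *Euclidean* projections onto any number of compact convex sets also approach a cycle [10]. That result rests on nonexpansiveness, which the fitting operators of the IPF lack. Moreover, even the Euclidean cycles have no variational characterization when $r\ge 3$ [5].

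For the IPF with $r\geq 3$, a tendency to cycle is reported by Vomlel [14]. Asci and Piccioni [3] proved convergence to a cycle for $2\times2\times2$ tables whose three pair targets all have diagonal entries $\varepsilon$ and off-diagonal entries $\frac12-\varepsilon$. Their problem is unsolvable for $0<\varepsilon<\frac16$. In that range all positive tables are attracted by a cycle of three tables with zero entries, which merge at $\varepsilon=\frac16$. A stochastic version is treated in [4]. We know of no earlier theorem giving limit cycles for general models with $r\ge3$.

We extend the theorem of [3] in two ways. First, a limit cycle appears beyond the threshold of solvability in *every* finite model. The targets need only be positive and close enough to a solvable problem, and they need not be compatible. The allowed distance depends on the model and on the smallest target entry, but not on the initial table. Secondly, for binary cycles of any length, fitted in their natural order, we find the limit cycle for *all* positive compatible targets, with no symmetry or smallness assumption. Both results come with rates. For general models far from solvability we make no claim.

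Section 2 contains the statements. The two theorems are proved in Sections 3 and 4.

## 2. THE RESULTS

A *model* consists of a finite set $X$ of cells and surjections $\pi_i:X\to X_i$, $i=1,\dots,r$. In a *hierarchical model*, $X$ is a product of finite sets and $\pi_i$ is the projection onto a set $C_i$ of variables. The general definition also allows structural zeros.

A *table* is a probability vector. We write $\|\cdot\|$ for the $\ell^1$ norm, $\langle p,f\rangle=\sum_xp(x)f(x)$, $\mathbf 1_x$ for the unit mass at $x$, and $D$ for the Kullback–Leibler divergence. Functions on $X_i$ are regarded as functions on $X$ through $\pi_i$, and $L$ is the linear space spanned by all of them. The marginals of a vector $p$ are
$$M_ip(y)=\sum_{\pi_i(x)=y}p(x),\qquad Mp=(M_1p,\dots,M_rp).$$
The image $\mathcal P$ of the set of tables under $M$ is the marginal polytope.

Throughout, the targets $a_i$ are positive tables on $X_i$, and $\alpha>0$ is their smallest entry. The fitting operators and the IPF iterations, started from a positive table $p^{(0)}$, are
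$$T_ip=p\,\frac{a_i}{M_ip},\qquad p^{(rn+i)}=T_i\,p^{(rn+i-1)}\quad(n\ge0,\ 1\le i\le r).$$
The distance from solvability is
$$\delta=\min_{q\text{ table}}\operatorname{err}(q),\qquad\text{where}\quad \operatorname{err}(q)=\max_i\|M_iq-a_i\|.$$
The case $\delta=0$ is classical.

**Proposition 1** (Csiszár [8]). If $\delta=0$, then $p^{(n)}$ converges to the solution $q$ of the marginal problem which minimizes $D(q\|p^{(0)})$.

Let $\kappa\ge1$ be the smallest constant such that
$$\|h\|\le\kappa\max_i\|M_ih\|\tag{1}$$
for every $h\in\mathbb R^X$ which has, cell by cell, the same sign as some $f\in L$. This constant depends only on the model. We check in Section 3 that it is finite.

**Theorem 2.** Consider any model, with positive targets such that
$$\delta\le\frac{\alpha^{5/2}}{400\,r^3\,16^r\,\kappa^2}.\tag{2}$$
For every positive $p^{(0)}$ there are tables $p^*=p_0^*,p_1^*,\dots,p_r^*=p^*$, with $p_i^*=T_ip^*_{i-1}$, such that
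$$\lim_{n\to\infty}p^{(rn+i)}=p_i^*,\qquad i=0,\dots,r.$$
They depend on $p^{(0)}$ only through the class of $\log p^{(0)}$ modulo $L$. Moreover:

(i) For all $n\ge 0$,
$$D(p^*\|p^{(rn+r)})\le D(p^*\|p^{(rn)})-\frac{\|p^{(rn)}-p^*\|^2}{64r\kappa^2}.$$

(ii) The length of the cycle satisfies
$$\delta\le\sum_{i=1}^r\|p_i^*-p^*_{i-1}\|\le\frac{3r\delta}{\sqrt\alpha}.$$

(iii) Either all the errors $\|p^{(rn+i)}-p_i^*\|$ tend to zero at least geometrically, or they all lie between two positive multiples of $1/n$ for large $n$.

(iv) If the model is hierarchical, the targets are compatible and $\delta>0$, then the tables $p_i^*$ have a common nonempty set of zero cells.

The numerical constant in (2) is not optimized. The proof also gives a criterion for the alternative in (iii). It shows that the bifurcation found in [3] is the general behavior at a facet of the marginal polytope.

**Corollary 3.** In a hierarchical model, let $b$ be a point with positive entries in the relative interior of a facet $\mathcal F$ of $\mathcal P$, and let $H=\{x:M\mathbf 1_x\in\mathcal F\}$. For all compatible targets $a=(a_i)$ close enough to $b$, and all positive $p^{(0)}$:

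- if $a\in\mathcal P\setminus\mathcal F$, the IPF converges geometrically to a positive solution;
- if $a\in\mathcal F$, it converges at the exact order $1/n$ to a solution with support $H$;
- if $a\notin\mathcal P$, it converges geometrically to a nonconstant cycle of tables with support $H$.

We turn to binary cycles. Let $r\ge3$, $X=\{0,1\}^r$, $C_k=\{k,k+1\}$ for $k<r$ and $C_r=\{r,1\}$. Let the targets be positive and compatible.

Given $\sigma\in\{0,1\}^r$ with odd sum, call the edge $C_k$ *broken* in a cell if the sum of its two variables differs from $\sigma_k$ modulo 2. Every cell has an odd number of broken edges. Hence solvability requires
$$s:=\sum_{k=1}^r a_k\{C_k\text{ is broken}\}\ge1 .$$
Among compatible families, these $2^{r-1}$ inequalities characterize $\mathcal P$ [2]. If they are all strict, the targets lie in the relative interior of $\mathcal P$ and a positive solution exists. The case left is that of $s\le1$ for some $\sigma$. After exchanging the two states of suitable variables, we may assume $\sigma=(0,\dots,0,1)$.

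Extend each cell to a sequence $(x_k)_{k\in\mathbb Z}$ by $x_{k+r}=1-x_k$. The $k$th edge is then broken exactly when $x_k\ne x_{k+1}$. For $k\in\mathbb Z$, let $\varepsilon_k$ and $\beta_k$ be the target probabilities of $(x_k,x_{k+1})=(1,0)$ and $(1,1)$, respectively. Those of $(0,1)$ and $(0,0)$ are $\varepsilon_{k+r}$ and $\beta_{k+r}$. Both sequences are $2r$-periodic, and $s=\varepsilon_1+\dots+\varepsilon_{2r}$.

Let $v_j$ be the cell with $x_{j-r+1}=\dots=x_j=1$, so that $v_{j+2r}=v_j$. The set $\Gamma=\{v_1,\dots,v_{2r}\}$ consists of the cells with exactly one broken edge. Define linear maps of $\mathbb R^{r-1}$ by
$$K(c)y=\big(y_2,\dots,y_{r-1},\,c(y_1+\dots+y_{r-1})\big),$$
$$K_k=K(\varepsilon_{k+r}/\beta_k),\qquad Q_k=K_{k+2r-1}\cdots K_{k+1}K_k.$$
In such a product, each newly appended coordinate is a positive combination of all the original ones. Thus $Q_k$ is a positive matrix. Let $w_k$ be its Perron eigenvector, normalized to have sum $\beta_k$. Let $q_k$ be the table which vanishes outside $\Gamma$ and has the entries
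$$\begin{cases}q_k(v_k)=\varepsilon_k,& q_k(v_{k+l})=w_k(l),\\ q_k(v_{k+r})=\varepsilon_{k+r},& q_k(v_{k+r+l})=w_{k+r}(l),\end{cases}\qquad l=1,\dots,r-1.\tag{3}$$
Note that $q_{k+r}=q_k$.

**Theorem 4.** Consider the binary cycle above, with positive compatible targets and any positive $p^{(0)}$.

(a) If $s<1$, then $\|p^{(n)}-q_n\|\to0$ geometrically, and $q_1,\dots,q_r$ are pairwise distinct.

(b) If $s=1$, all the $q_k$ equal $\sum_{j=1}^{2r}\varepsilon_j\mathbf 1_{v_j}$. This is the only solution of the marginal problem, and $p^{(n)}$ converges to it at the exact order $1/n$.

To recover the example of [3], take $r=3$ and exchange the states of the second variable. Then $\varepsilon_k=\varepsilon$, $\beta_k=\frac12-\varepsilon$ and $s=6\varepsilon$. The eigenvector satisfies $w(2)^2=\varepsilon w(1)$ and $w(1)+w(2)=\frac12-\varepsilon$, so
$$w(2)=\frac{-\varepsilon+\sqrt{2\varepsilon-3\varepsilon^2}}2 .$$
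In the original labels $v_0,\dots,v_5$ are $010,110,100,101,001,011$, and $q_0$ is the limit table of [3, Theorem 2].

## 3. PROOF OF THEOREM 2

We construct a cycle along which no empty cell has a multiplier larger than one. We then show that the divergence from this cycle decreases at every sweep. The selection rule is borrowed from the saturated equilibria of population dynamics [12], and the use of the divergence in the solvable case goes back to [8].

### 3.1. The invariant family

Let $E^\circ$ be the set of tables $p^{(0)}e^f$ with $f\in L$, and let $E$ be its closure. The iterations stay in $E^\circ$. The following facts about log-affine families are essentially standard. The sign argument is the one used for scaled projections by Stewart [13].

**Lemma 5.** The constant $\kappa$ is finite, and (1) holds for $h=p-q$ whenever $p,q\in E$. The map $M$ is a homeomorphism of $E$ onto $\mathcal P$. If $p\in E$ and $q$ is a table with $Mq=Mp$, then $\operatorname{supp}q\subset\operatorname{supp}p$.

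*Proof.* For $f\in L$, consider the closed cone of vectors $h$ which vanish where $f$ does and satisfy $hf\ge0$. If such an $h$ has $Mh=0$, then $\langle h,f\rangle=0$, and so $h=0$. By compactness, $\max_i\|M_ih\|$ is bounded away from zero on the unit vectors of the cone. There are finitely many such cones, so $\kappa<\infty$. For $p,q\in E^\circ$, the vector $p-q$ has the signs of $\log(p/q)\in L$. Hence (1) holds on $E^\circ$, and by continuity on $E$.

Let $q$ be a positive table. The function $f\mapsto\langle q,f\rangle-\log\langle p^{(0)},e^f\rangle$ on $L$ is unchanged by adding constants. It tends to $-\infty$ when $\max f=0$ and $\min f\to-\infty$. It therefore has a maximizer, and the corresponding table of $E^\circ$ has marginals $Mq$. By compactness $M(E)=\mathcal P$, and by (1) the inverse map exists and is continuous.

For the last claim, let $\tilde p\in E^\circ$ tend to $p$. Then $\langle q,\log(\tilde p/p^{(0)})\rangle=\langle p,\log(\tilde p/p^{(0)})\rangle$ stays bounded. All the logarithms are bounded above, so $\tilde p$ stays away from zero on $\operatorname{supp}q$. ∎

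### 3.2. One sweep of the algorithm

Whenever the successive marginals are positive, write
$$p_0=p,\quad p_i=T_ip_{i-1},\quad u_i(p)=\log\frac{a_i}{M_ip_{i-1}},\quad U(p)=\sum_{i=1}^ru_i(p).$$
Thus $p_r=pe^{U(p)}$, and
$$\langle p,e^{U(p)}\rangle=1.\tag{4}$$
Let $\ell(p)=\sum_i\|p_i-p_{i-1}\|$. Since $\|p_i-p_{i-1}\|=\|M_ip_{i-1}-a_i\|$ and $M_ip_i=a_i$, every such table satisfies
$$\delta\le\operatorname{err}(p)\le\ell(p).\tag{5}$$
For a second table $q$ put $G=\sum_i\|M_iq-M_ip_{i-1}\|$. We have $\|p_j-p_{j-1}\|\le\|M_jq-M_jp_{j-1}\|+\operatorname{err}(q)$. Summing over all $j$, or over $j<i$, gives
$$\ell(p)\le G+r\operatorname{err}(q),\qquad \|M_i(p-q)\|\le G+r\operatorname{err}(q).\tag{6}$$
Pinsker's inequality $D(b\|c)\ge\frac12\|b-c\|^2$ and the chi-square bound $D(b\|a_i)\le\|b-a_i\|^2/\alpha$ give
$$\langle q,U(p)\rangle=\sum_i\big[D(M_iq\|M_ip_{i-1})-D(M_iq\|a_i)\big]\ge\frac{G^2}{2r}-\frac{r\operatorname{err}(q)^2}{\alpha}.\tag{7}$$

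Set $\rho=4^{-r}\alpha$.

**Lemma 6.** Let $q$ be a table with $\operatorname{err}(q)\le\rho$. On the ball $\{z\in\mathbb C^X:\|z-q\|<\rho\}$ the sweep is well defined and satisfies $|M_iz_{i-1}/a_i-1|\le\frac12$. The functions $u_i$ are holomorphic there, their entries have modulus at most 1, and (4) holds.

*Proof.* Put $\zeta_j=\rho+\|z_j-q\|$, so that $\zeta_0\le2\rho$. Suppose that $\zeta_{i-1}\le2\cdot4^{i-1}\rho$, which is at most $\alpha/2$. Then $\|M_iz_{i-1}-a_i\|\le\zeta_{i-1}$, which gives the bound on the ratio. With the principal logarithm, $|u_i|\le\log2$. Also $M_i|z_{i-1}|\le a_i+\zeta_{i-1}\le\frac32a_i$. Therefore
$$\|z_i-z_{i-1}\|=\sum_{y\in X_i}\frac{M_i|z_{i-1}|(y)}{|M_iz_{i-1}(y)|}\,|a_i(y)-M_iz_{i-1}(y)|\le3\zeta_{i-1}.$$
So $\zeta_i\le4\zeta_{i-1}$ and the induction continues. Finally, (4) follows from $M_rz_r=a_r$. ∎

### 3.3. Construction of the cycle

The set $B=\{\mu\in\mathcal P:\max_i\|\mu_i-a_i\|\le\rho\}$ is compact and convex, and it is nonempty by (2). For $\mu\in B$ let $\theta(\mu)=(u_1(p),\dots,u_r(p))$, where $p\in E$ has marginals $\mu$. By Lemmas 5 and 6, $\theta$ is continuous.

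We use the usual existence argument for variational inequalities (cf. [11]). By Brouwer's theorem, the map sending $\mu$ to the Euclidean projection of $\mu+\theta(\mu)$ onto $B$ has a fixed point $Mp^*$, with $p^*\in E$. Write $u_i^*=u_i(p^*)$ and $U^*=U(p^*)$. The fixed point property says that
$$\langle q,U^*\rangle\le\langle p^*,U^*\rangle\quad\text{for all tables $q$ with }\operatorname{err}(q)\le\rho.\tag{8}$$
By (4) and Jensen's inequality, $\langle p^*,U^*\rangle\le0$.

Choose $q$ with $\operatorname{err}(q)=\delta$ and apply (7) with $p=p^*$. The left side is at most zero, so $G\le\sqrt2\,r\delta/\sqrt\alpha$. By (5), (6) and (2), the length $\eta=\ell(p^*)$ satisfies
$$\delta\le\operatorname{err}(p^*)\le\eta\le\frac{3r\delta}{\sqrt\alpha}\le\frac{\rho^2}{128r^2\kappa^2}.\tag{9}$$
In particular $\operatorname{err}(p^*)<\rho$. Hence (8) applies to $q=(1-t)p^*+t\mathbf 1_x$ for every cell $x$ and small $t>0$. This gives $U^*(x)\le\langle p^*,U^*\rangle\le0$. Together with (4), it yields
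$$U^*\le0\ \text{ on }X,\qquad U^*=0\ \text{ on }\operatorname{supp}p^*.\tag{10}$$
Thus $p_r^*=p^*e^{U^*}=p^*$. We have found a cycle satisfying (ii). Its construction used $p^{(0)}$ only through $E$, that is, through the class of $\log p^{(0)}$ modulo $L$.

### 3.4. Convergence

Put $\gamma=1/(64r\kappa^2)$.

**Lemma 7.** Let $p\in E^\circ$ and $h=p-p^*$. Then $\langle p^*,U(p)\rangle\ge\gamma\|h\|^2$. If $\|h\|\le\rho/2$, then moreover
$$\langle p^*,U(p)\rangle\ge\gamma\|h\|^2+\langle p,1-e^{U^*}\rangle.\tag{11}$$

*Proof.* Suppose first that $\|h\|>\rho/2$, and use (6) and (7) with $q=p^*$. Lemma 5 gives $\|h\|\le\kappa(G+r\eta)$, so $G^2\ge\|h\|^2/(2\kappa^2)-r^2\eta^2$. Hence
$$\langle p^*,U(p)\rangle\ge\frac{\|h\|^2}{4r\kappa^2}-\frac{2r\eta^2}\alpha .$$
By (9) and $\rho^2\le\alpha$, we have $2r\eta^2/\alpha\le\rho^2/(32r\kappa^2)\le\|h\|^2/(8r\kappa^2)$. This settles the first case.

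Now let $0<\|h\|\le\rho/2$, the case $h=0$ being trivial. The last term of (11) is nonnegative by (10), so it suffices to prove (11). Put $\Delta_i(t)=u_i(p^*+th)-u_i^*$. By Lemma 6 and Cauchy's estimates, the $k$th Taylor coefficient of each entry of $\Delta_i$ has modulus at most $(\|h\|/\rho)^k$. Thus, entrywise,
$$|\Delta_i(1)|\le2\|h\|/\rho,\qquad|\Delta_i(1)-\Delta_i'(0)|\le2\|h\|^2/\rho^2.\tag{12}$$
Since $\langle p^*,U^*\rangle=0$, we can write $\langle p^*,U(p^*+th)\rangle=S(t)+R(t)$, where
$$S(t)=\sum_i\langle p^*_{i-1},\Delta_i(t)\rangle,\qquad R(t)=\sum_i\langle p^*-p^*_{i-1},\Delta_i(t)\rangle .$$

*The term $R$.* Its linear part can be computed exactly, and has the right sign. The $i$th term of $S'(0)$ is minus the derivative at $0$ of the total mass of $(p^*+th)_{i-1}$. That mass is always 1, so $S'(0)=0$. Next, differentiate (4) along $p^*+th$ and use $p^*e^{U^*}=p^*$. We get
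$$\langle h,e^{U^*}\rangle+S'(0)+R'(0)=0.$$
Therefore $R'(0)=\langle p,1-e^{U^*}\rangle$. As $\|p^*-p^*_{i-1}\|\le\eta$, (12) and (9) give
$$R(1)\ge R'(0)-\frac{2r\eta\|h\|^2}{\rho^2}\ge\langle p,1-e^{U^*}\rangle-\gamma\|h\|^2.\tag{13}$$

*The term $S$.* Let $h_j=p_j-p_j^*$ and $G^*=\sum_j\|M_jh_{j-1}\|$. By Pinsker's inequality,
$$S(1)=\sum_jD(M_jp^*_{j-1}\|M_jp_{j-1})\ge\frac{(G^*)^2}{2r}.$$
To compare $G^*$ with $\|h\|$, write
$$h_j-h_{j-1}=p_{j-1}\big(e^{u_j(p)}-e^{u_j^*}\big)+h_{j-1}\big(e^{u_j^*}-1\big).$$
The first vector on the right has norm $\sum_{y}e^{u_j^*(y)}|M_jh_{j-1}(y)|$. Since $M_jp^*_{j-1}\ge a_j/2$, we have $e^{u_j^*}\le2$ and $|e^{u_j^*}-1|\le2\eta/\alpha\le1$. Hence
$$\|h_j-h_{j-1}\|\le2\|M_jh_{j-1}\|+\frac{2\eta}\alpha\|h_{j-1}\|,\qquad\|h_j\|\le4\|h_{j-1}\|.\tag{14}$$
It follows that
$$\|M_ih\|\le\|M_ih_{i-1}\|+\sum_{j<i}\|h_j-h_{j-1}\|\le2G^*+\frac\eta\rho\|h\|.$$
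By (9), $\kappa\eta/\rho\le\frac12$. Lemma 5 now gives $\|h\|\le4\kappa G^*$, so $S(1)\ge2\gamma\|h\|^2$. Adding (13) proves (11). ∎

Since $D(p^*\|p)-D(p^*\|p_r)=\langle p^*,U(p)\rangle$, Lemma 7 proves (i). The divergences are finite and nonnegative, so $\sum_n\|p^{(rn)}-p^*\|^2<\infty$. Thus $p^{(rn)}\to p^*$, and by (14), $p^{(rn+i)}\to p_i^*$.

### 3.5. The rate

Let
$$Z=\{x:p^*(x)=0,\ U^*(x)=0\}.$$
We prove that *the convergence is geometric if $Z$ is empty, and of exact order $1/n$ otherwise.* By (14), the errors within a sweep are bounded above by a multiple of the error at its start, and below by a multiple of the error at its end. So it is enough to consider $d_n=\|p^{(rn)}-p^*\|$. Below, $n$ is large and $c,C$ denote positive constants independent of $n$.

Let $m_n$ be the mass of $p^{(rn)}$ outside $\operatorname{supp}p^*$, and let $V_n=D(p^*\|p^{(rn)})$. We split the divergence as in Wang's proof of the rate $1/n$ for solvable problems with two marginals [15]:
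$$V_n=W_n+m_n,\qquad W_n=\sum_{x\in\operatorname{supp}p^*}\Big(p^*\log\frac{p^*}{p^{(rn)}}-p^*+p^{(rn)}\Big)(x).$$
Taylor's formula gives
$$0\le W_n\le Cd_n^2,\qquad m_n\le d_n\le m_n+C\sqrt{W_n}.\tag{15}$$
By (12), $|U(p^{(rn)})-U^*|\le Cd_n$. Hence
$$m_n-m_{n+1}\le\langle p^{(rn)},1-e^{U^*}\rangle+Cm_nd_n.$$
Combining this with (11), we obtain
$$W_{n+1}-W_n\le-\gamma d_n^2+Cm_nd_n\le-\tfrac\gamma2d_n^2+Cm_n^2.$$
By (15), for some $c\in(0,1)$,
$$W_{n+1}\le(1-c)W_n+Cm_n^2.\tag{16}$$

For every cell, $p^{(rn+r)}(x)/p^{(rn)}(x)\to e^{U^*(x)}$. So the entries with $U^*(x)<0$ decay geometrically. If $Z=\emptyset$, then $m_n$ decays geometrically, and by (16) and (15) so do $W_n$ and $d_n$.

Suppose that $Z\neq\emptyset$, and let $z_n>0$ be the mass of $p^{(rn)}$ on $Z$. Then $z_{n+1}/z_n\to1$. The geometrically decaying entries are therefore $o(z_n)$, so $m_n/z_n\to1$ and $m_{n+1}/m_n\to1$. Dividing (16) by $m_{n+1}^2$ shows that $W_n/m_n^2$ is bounded. By (15), the quantities $d_n,m_n,z_n,V_n$ are all of the same order.

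Now (i) gives $V_{n+1}\le V_n-cV_n^2$. So $1/V_{n+1}\ge1/V_n+c$, and $V_n\le C/n$. In the other direction,
$$z_{n+1}\ge z_ne^{-Cd_n}\ge z_n(1-Cz_n).$$
So $1/z_{n+1}\le1/z_n+C$, and $z_n\ge c/n$. This proves (iii).

### 3.6. Compatible targets

In a hierarchical model, compatible targets are the marginals of a *signed* vector $\nu$ of total mass 1. We recall the construction. For nonempty $I\subset\{1,\dots,r\}$, let $a_I$ be the table on $X$ under which the variables in $\bigcap_{i\in I}C_i$ have the common marginal of the $a_i$, $i\in I$, while the other variables are independent and uniform. Put $\nu=\sum_I(-1)^{|I|+1}a_I$. In $M_j\nu$, the terms $I$ and $I\cup\{j\}$ cancel for each nonempty $I\not\ni j$, which leaves $a_j$.

For any signed $\nu$ with $M\nu=a$, Pinsker's inequality and (5) give
$$\langle\nu,u_i(p)\rangle=D(a_i\|M_ip_{i-1})\ge0,\qquad\langle\nu,U(p)\rangle\ge\frac{\ell(p)^2}{2r}\ge\frac{\delta^2}{2r}.\tag{17}$$
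If $\delta>0$, it follows that $U^*\not\equiv0$. By (10), $p^*$ has zero cells. The fitting operators do not change the support, so (iv) holds. This completes the proof of Theorem 2. ∎

*Proof of Corollary 3.* Take a neighborhood $O$ of $b$ which meets no proper face of $\mathcal P$ other than $\mathcal F$. For $a$ close to $b$, condition (2) holds and $a\in O$. By (9), also $Mp^*\in O$, whatever the initial table. By the last claim of Lemma 5, the support of $p^*$ is $H$ if $Mp^*\in\mathcal F$, and is $X$ otherwise.

If $a\in\mathcal P$, then $\eta=0$, $Mp^*=a$ and $U^*\equiv0$. Thus $Z=\emptyset$ in the first case of the corollary, and $Z=X\setminus H\ne\emptyset$ in the second.

If $a\notin\mathcal P$, consider the linear function $\mu\mapsto\sum_i\langle\mu_i,u_i^*\rangle$. By (10) and (17) it is nonpositive on $\mathcal P$, vanishes at $Mp^*$, and is not identically zero on $\mathcal P$. Its zero set in $\mathcal P$ is a proper face meeting $O$, hence equals $\mathcal F$. So $\{U^*=0\}=H=\operatorname{supp}p^*$, and $Z=\emptyset$. The cycle is nonconstant by (ii).

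In all three cases the rate follows from Section 3.5. ∎

## 4. PROOF OF THEOREM 4

The pair $(x_k,x_{k+1})$ divides $\Gamma$ into four classes:
$$\begin{aligned}(1,0)&:\ v_k,&\qquad(1,1)&:\ v_{k+1},\dots,v_{k+r-1},\\(0,1)&:\ v_{k+r},&(0,0)&:\ v_{k+r+1},\dots,v_{k+2r-1}.\end{aligned}\tag{18}$$
Compatibility at the variable $x_{k+1}$ reads
$$\beta_k+\varepsilon_{k+r}=\beta_{k+1}+\varepsilon_{k+1}.\tag{19}$$
Hence $\beta_k-\sum_{l=1}^{r-1}\varepsilon_{k+l}$ does not depend on $k$. Its values at $k$ and $k+r$ add up to $1-s$, so
$$\beta_k=\sum_{l=1}^{r-1}\varepsilon_{k+l}+\frac{1-s}2.\tag{20}$$

Suppose first that $s=1$. By (20), the vectors $(\varepsilon_{k+1},\dots,\varepsilon_{k+r-1})$ have sums $\beta_k$, and $K_k$ maps each of them to the next. They are therefore the $w_k$. By (18) and (20), the table $\sum_j\varepsilon_j\mathbf 1_{v_j}$ is a solution. Under any solution the expected number of broken edges is 1. So any solution is carried by $\Gamma$, and (18) determines it. Theorem 2 applies with $\delta=0$, $U^*\equiv0$ and $Z=X\setminus\Gamma$. This set is nonempty because $2^r>2r$, so Section 3.5 proves (b).

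From now on $s<1$, so that $\delta>0$.

### 4.1. The cells outside $\Gamma$

We extend the monotone function $\Lambda$ of [3], using one function for each cell to be eliminated. Let $x\notin\Gamma$ have $N\ge3$ broken edges. The set
$$J=\{j\bmod 2r:(x_j,x_{j+1})=(1,0)\}$$
has $N$ elements. Put
$$\nu=\sum_{j=1}^{2r}\varepsilon_j\mathbf 1_{v_j}+t\Big(\sum_{j\in J}\mathbf 1_{v_j}-\mathbf 1_x\Big),\qquad t=\frac{1-s}{N-1}>0 .$$
We claim that $M\nu=a$. It is enough to check the values $(1,0)$ and $(1,1)$ of the $k$th pair for all $k\in\mathbb Z$. The first receives mass $\varepsilon_k$, by (18) and the definition of $J$.

For the second, consider the sequence $x_{k+1},\dots,x_{k+r}$. It changes value $N-|x_k-x_{k+1}|$ times. Its number of descents minus its number of ascents is $x_{k+1}-x_{k+r}=x_k+x_{k+1}-1$. Therefore
$$|J\cap\{k+1,\dots,k+r-1\}|=\frac{N-1}2+x_kx_{k+1}.$$
So the value $(1,1)$ receives mass $\sum_{l=1}^{r-1}\varepsilon_{k+l}+t(N-1)/2$, which is $\beta_k$ by (20). This proves the claim.

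By (17), the sequence $\langle\nu,\log p^{(n)}\rangle$ is nondecreasing and gains at least $\delta^2/(2r)$ per sweep. The only negative entry of $\nu$ is $\nu(x)=-t$, so
$$\langle\nu,\log p^{(n)}\rangle\le-t\log p^{(n)}(x).$$
Thus $p^{(n)}(x)\to0$ geometrically. The same holds for the total mass $\omega_n$ of $p^{(n)}$ outside $\Gamma$.

### 4.2. The cells of $\Gamma$

On positive vectors we use Hilbert's projective distance
$$d(y,y')=\log\max_{l,l'}\frac{y_l\,y'_{l'}}{y_{l'}\,y'_l}.$$
Nonnegative matrices without zero rows do not increase $d$. By Birkhoff's theorem [6], a positive matrix contracts $d$ by a factor smaller than 1. Let $\tau<1$ be such a factor for all the finitely many $Q_k$.

Fix $\iota\in\{0,r\}$. For $n\ge1$ write $k=n+\iota$ and
$$y^{(n)}=\big(p^{(n)}(v_{k+1}),\dots,p^{(n)}(v_{k+r-1})\big).$$
The table $p^{(n)}$ fits the target of the pair $(x_k,x_{k+1})$. By (18),
$$\|y^{(n)}\|=\beta_k+O(\omega_n),\qquad p^{(n)}(v_{k+r})=\varepsilon_{k+r}+O(\omega_n).\tag{21}$$
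The next step multiplies the entries at $v_{k+2},\dots,v_{k+r}$ by a common factor. Hence $y^{(n+1)}$ is proportional to $K(c_n)y^{(n)}$, where
$$c_n=\frac{p^{(n)}(v_{k+r})}{\|y^{(n)}\|}=\frac{\varepsilon_{k+r}}{\beta_k}\big(1+O(\omega_n)\big).$$
Consequently $d(y^{(n+1)},K_ky^{(n)})=O(\omega_n)$. Over $2r$ steps this gives
$$d(y^{(n+2r)},w_k)\le\tau\,d(y^{(n)},w_k)+O(\omega_n+\dots+\omega_{n+2r-1}).$$
Since $w_{k+2r}=w_k$, it follows that $d(y^{(n)},w_{n+\iota})\to0$ geometrically. By (21), so does $\|y^{(n)}-w_{n+\iota}\|$.

The two choices of $\iota$, together with (21), account for all the entries in (3). Hence $\|p^{(n)}-q_n\|\to0$ geometrically.

### 4.3. The period

Let $y$ be a positive vector with sum $\beta_k$. By (19), the multiple of $K_ky$ with sum $\beta_{k+1}$ is
$$\lambda\,(y_2,\dots,y_{r-1},\varepsilon_{k+r}),\qquad\lambda=\frac{\beta_{k+1}}{\beta_{k+1}+\varepsilon_{k+1}-y_1}.\tag{22}$$
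This map sends $w_k$ to $w_{k+1}$, because $Q_{k+1}K_k=K_kQ_k$.

If $y_l\ge\varepsilon_{k+l}$ for all $l$, then $\lambda\ge1$, and the image satisfies the same inequalities with $k+1$ in place of $k$. Such vectors exist by (20). Their successive images approach the Perron vectors, so $w_k(l)\ge\varepsilon_{k+l}$ for all $k$ and $l$.

Since $s<1$, (20) shows that $w_0(l)>\varepsilon_l$ for some $l$. After $l-1$ applications of (22) this coordinate is in the first place, and $w_{l-1}(1)>\varepsilon_l$. At the next application $\lambda>1$, so all the inequalities become strict, and they remain strict afterwards. By periodicity, $w_k(l)>\varepsilon_{k+l}$ for all $k$ and $l$.

By (3), $q_k(v_j)=\varepsilon_j$ therefore holds exactly when $j\equiv k\pmod r$. Hence $q_1,\dots,q_r$ are pairwise distinct, which completes the proof of (a). ∎
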